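\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Self-normalised PanIC: consistent model selection at the sharp detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PanIC theorem states that an information criterion consistently selects among Lipschitz models if its penalty increments vanish more slowly than $n^{-1/2}$. Such a criterion overlooks every gap in risk of order $n^{-1/2}$. We replace this penalty condition by a strictly weaker one, built from sample second moments of loss differences. No identifiability, smoothness or margin condition is added, and the Lipschitz condition is relaxed to a bracketing condition. The result contains both the weak and the strong PanIC theorems. The smallest penalty that it allows detects gaps of order $\log n/n$ for bounded losses under a Bernstein condition, and has a threshold of Hannan--Quinn size in smooth nested problems. When a fixed model is compared with a $q$-dimensional one, and their losses differ by $\sigma$ in root mean square, it detects a gap of $(1+\epsilon)\sigma[2\{q\log(1/\sigma)+\log\log n\}/n]^{1/2}$, up to lower order terms and a correction for heavy tails. We prove that no strongly consistent method can reduce the constant of either logarithm, or the power of $n$ in the correction.
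\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X,X_1,X_2,\dots$ be independent and identically distributed (IID) elements of a measurable space $\mathbb{X}$. For a function $f$ on $\mathbb{X}$, write $\E f=\E\{f(X)\}$, $\En f=n^{-1}\sum_{i\le n}f(X_i)$ and $\|f\|_2=(\E f^2)^{1/2}$. Positive and negative parts are denoted by $f^+$ and $f^-$.

We are given $m\ge2$ hypotheses, in increasing order of complexity. Hypothesis $k\in[m]=\{1,\dots,m\}$ consists of a parameter set $\T_k$ and measurable losses $\ell_k(\cdot;\theta)$, $\theta\in\T_k$. Its empirical risk, expected risk and minimum empirical risk are
\[
R_{k,n}(\theta)=\En\ell_k(\cdot;\theta),\qquad r_k(\theta)=\E\ell_k(\cdot;\theta),\qquad V_{k,n}=\inf_{\theta\in\T_k}R_{k,n}(\theta).
\]
The target $k^*$ is the least $k$ that minimises $\min_{\T_k}r_k$. An estimator $\hat K_n$ is \emph{consistent} if $\Pr(\hat K_n=k^*)\to1$, and \emph{strongly consistent} if, almost surely, $\hat K_n=k^*$ for all large $n$. An \emph{information criterion} (IC) with penalties $P_{k,n}$, which may be random, is the estimator
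\begin{equation}\label{eq:IC}
\hat K_n=\min\operatorname*{arg\,min}_{k\in[m]}\{V_{k,n}+P_{k,n}\}.
\end{equation}

Extending \citet{SW96} and \citet{Bau15}, \citet[Thm.~1]{Ng24} proved that (\ref{eq:IC}) is consistent under two assumptions on each hypothesis:
\begin{description}
\item[P1] $\T_k\subset\R^{q_k}$ is compact, and $|\ell_k(x;\theta)-\ell_k(x;\tau)|\le\Lip_k(x)\|\theta-\tau\|$ with $\E\Lip_k^2<\infty$.
\item[P2] $\ell_k(\cdot;\theta)$ is square integrable for some $\theta\in\T_k$.
\end{description}
(We delete from $\mathbb{X}$ any null set on which the Lipschitz bound fails.) The penalties must vanish in probability and satisfy
\begin{equation}\label{eq:panic}
\sqrt n\,(P_{l,n}-P_{k,n})\to\infty\quad\text{in probability, for }k<l.
\end{equation}
Such criteria are called PanIC. Their generality has a cost. A PanIC ignores improvements in risk of order $n^{-1/2}$, whereas in regular problems the BIC \citep{Sch78} responds at order $\log n/n$, and the criterion of \citet{HQ79} at order $\log\log n/n$.

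Later work has gone in two directions. One enlarges the class of problems but keeps penalties at the scale of the global fluctuations of the empirical risk. Thus \citet{WNGN24} allow dependent data and discontinuous losses, and \citet{ZN24} allow a continuum of hypotheses. The other obtains penalties near the BIC scale from special structure. Following results such as those of \citet{GvH13}, this has been done for correctly specified mixtures by \citet{NN25}, for factor models with a quadratic margin by \citet{NH26}, and for regressions with a local linear representation by \citet{Men26}. Some structure is unavoidable when penalties are deterministic. Indeed, if two single models have equal risks and different losses, the central limit theorem shows that (\ref{eq:panic}) is necessary.

We show that a data-dependent penalty needs no such structure, and we find how small it can be. Theorem~\ref{thm:main} replaces (\ref{eq:panic}) by a strictly weaker condition, under assumptions implied by P1 and P2. Theorems~\ref{thm:power} and~\ref{thm:smooth} describe the gaps in risk that are then detected. Theorem~\ref{thm:lower} gives corresponding lower bounds, which hold for all selection methods.

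Several ingredients are borrowed. Studentised comparison of models goes back to \citet{Vuo89}, and \citet{TK25} use studentised loss differences, with sample splitting, to build confidence sets for risk minimisers. The closest general theory is that of localised penalties and pairwise comparisons \citep{LW04,BBL05,Kol06}, together with ratio and empirical Bernstein inequalities \citep{GK06,MP09}. That theory adapts to margin conditions, but it is developed for bounded losses and does not identify the detection constant. Calibration by $\{2\log(1/\sigma)\}^{1/2}$ is due to \citet{DS01}, and a multiscale approach to model choice in Gaussian sequences appears in \citet{RD08}. Our contribution is a calibration that is valid for general losses with only two moments, together with the proof that it is sharp.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

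\section{Main results}\label{sec:main}

Let $\mathcal{N}_k(u)$ be the least number of brackets $[f_1,f_2]$, with $\|f_2-f_1\|_2\le u$, that cover the class $\{\ell_k(\cdot;\theta):\theta\in\T_k\}$. Put
\begin{equation}\label{eq:D}
D_k(s)=\left(\frac1s\int_0^s\sqrt{1+\log\mathcal{N}_k(u)}\,\mathrm{d}u\right)^2 .
\end{equation}
This function is non-increasing and bounds $\log\mathcal{N}_k$ from above. A class of functions is called \emph{separable} if each member is the pointwise limit of a sequence from one fixed countable subclass. We assume the following, for every $k\in[m]$.
\begin{description}
\item[A1] The losses of hypothesis $k$ are integrable and form a separable class, and $r_k$ attains its minimum. There is a measurable $W$ with $\E W<\infty$ such that all of the differences
\[
g_{\theta,\tau}=\ell_k(\cdot;\theta)-\ell_l(\cdot;\tau),\qquad k<l,\quad\theta\in\T_k,\quad\tau\in\T_l,
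\]
satisfy $g_{\theta,\tau}^2\le W$.
\item[A2] The function $h_k:(0,\infty)\to[0,\infty)$ is non-increasing and is constant on $[1,\infty)$. As $s\to0$, we have $s^2h_k(s)\to0$, $h_k(s)/\log\log(1/s)\to\infty$, and
\[
\limsup D_k(\delta s)/h_k(s)\le1\quad\text{for every }\delta\in(0,1).
\]
\end{description}

\begin{rem}\label{rem:ass}
If $\log\mathcal{N}_k(u)\le\{q_k+o(1)\}\log(1/u)$ as $u\to0$, with $q_k>0$, then Jensen's inequality in (\ref{eq:D}) verifies A2 for
\begin{equation}\label{eq:h}
h_k(s)=q_k\log^+(1/s).
\end{equation}
Under P1, $\mathcal{N}_k(u)=O(u^{-q_k})$ \citep[Thm.~2.7.11]{VW96}. Hence P1 and P2 imply A1 and A2, with (\ref{eq:h}) and $W=\sup g_{\theta,\tau}^2$. Neither choice depends on the law of $X$. More generally, whenever $D_k(1)<\infty$, A2 holds with $h_k(s)=\sqrt{D_k(s\wedge1)}/(s\wedge1)$, since then $D_k(\delta s)/h_k(s)\le\delta^{-2}s\sqrt{D_k(s)}\to0$.
\end{rem}

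Fix $\epsilon>0$ and a sequence $a_n\ge1$ with $a_n\to\infty$ and $a_n=o(n)$. For a function $g$ and $t>0$, define
\[
s_n(g)=\left(\En g^2+\frac1n\right)^{1/2},\qquad T(g;t)=\sup_{x\in\mathbb{X}}\frac{g^-(x)}{t\vee W(x)},
\]
and
\begin{equation}\label{eq:Psi}
\Psi_n(g;h)=\inf_{s\ge s_n(g)}\left\{s\sqrt{\frac{2\{a_n+h(s)\}}{n}}+T\left(g;\frac{n}{a_n+h(s)}\right)\right\}.
\end{equation}
The first term is a self-normalised deviation. The second allows for losses on events too rare to be seen in the sample. Its use of a moment function $W$ is in the spirit of \citet{AJG20}, although no bound on $\E W$ has to be known. Note that
\begin{equation}\label{eq:T}
|g|^p\le W\quad\Longrightarrow\quad T(g;t)\le t^{1/p-1}\qquad(p\ge1).
\end{equation}

Our results rest on the following uniform bound. Throughout, the probability of an exceptional event is read as an outer probability where necessary.

\begin{lem}\label{lem:unif}
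Assume A1 and A2, and fix $l\in[m]$. Let $f$ be a measurable function such that $g_\tau=f-\ell_l(\cdot;\tau)$ satisfies $g_\tau^2\le W$ for all $\tau\in\T_l$. With probability tending to one,
\begin{equation}\label{eq:unif}
\En g_\tau-\E g_\tau\le(1+\epsilon)\Psi_n(g_\tau;h_l)\quad\text{for all }\tau\in\T_l .
\end{equation}
If P1 holds for hypothesis $l$ and $f=\ell_l(\cdot;\tau_0)$, then $h_l$ may be replaced by $0$ for all $\tau$ with $\|\tau-\tau_0\|\le a_n/\sqrt n$. If $a_n=\log\log n$ for large $n$, then almost surely both assertions hold for all large $n$.
\end{lem}

\subsection{Self-normalised PanIC}

We attach a penalty $P_{k,l,n}$ to each pair $k<l$ and consider
\begin{equation}\label{eq:est}
\hat K_n=\min\{k\in[m]:V_{k,n}-V_{l,n}\le P_{k,l,n}\text{ for every }l>k\}.
\end{equation}
When $P_{k,l,n}=P_{l,n}-P_{k,n}$, this is exactly the IC (\ref{eq:IC}).

We say that $k$ is \emph{nested} in $l$ if P1 holds for $l$ and we have fixed a map $\iota:\T_k\to\T_l$ with $\ell_l(\cdot;\iota(\theta))=\ell_k(\cdot;\theta)$. In that case, the pair $(\theta,\tau)$ is \emph{local} if $\|\tau-\iota(\theta)\|\le a_n/\sqrt n$. Nesting is optional: without it, no pair is local. Define
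\[
M_n(\theta,\tau)=(1+\epsilon)\times\begin{cases}\Psi_n(g_{\theta,\tau};0)&\text{if $(\theta,\tau)$ is local,}\\ \Psi_n(g_{\theta,\tau};h_l)&\text{otherwise,}\end{cases}
\]
and
\[
\Gamma_{k,l,n}=\sup_{\theta\in\T_k}\inf_{\tau\in\T_l}\Bigl[M_n(\theta,\tau)+\{R_{l,n}(\tau)-V_{l,n}\}-\{R_{k,n}(\theta)-V_{k,n}\}\Bigr].
\]
The meaning of this statistic is seen from the identity
\begin{equation}\label{eq:id}
V_{k,n}-V_{l,n}-\Gamma_{k,l,n}=\inf_{\theta\in\T_k}\sup_{\tau\in\T_l}\{\En g_{\theta,\tau}-M_n(\theta,\tau)\}.
\end{equation}
Thus the penalty $\Gamma_{k,l,n}$ retains hypothesis $k$ when one of its models is beaten by no competitor by more than $M_n$. For each $k<l$, we require:
\begin{description}
\item[B1] $P_{k,l,n}\to0$ in probability.
\item[B2] $P_{k,l,n}\ge\Gamma_{k,l,n}$ with probability tending to one.
\end{description}

\begin{thm}\label{thm:main}
Assume A1 and A2.
\begin{enumerate}
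\item[(a)] Under B1 and B2, the estimator (\ref{eq:est}) is consistent.
\item[(b)] Let $a_n=\log\log n$ for large $n$. Suppose that, almost surely, $P_{k,l,n}\to0$ and $P_{k,l,n}\ge\Gamma_{k,l,n}$ for all large $n$, for each $k<l$. Then (\ref{eq:est}) is strongly consistent.
\item[(c)] Almost surely, $0\le\Gamma_{k,l,n}=O(\sqrt{a_n/n})$.
\end{enumerate}
\end{thm}

By (c), the choice $P_{k,l,n}=\Gamma_{k,l,n}$ is allowed in (a) and (b). We call the resulting estimator the \emph{self-normalised PanIC}, and denote it by $\hat K_n^{\Gamma}$.

\begin{rem}
Theorem~\ref{thm:main} contains \citet[Thm.~1]{Ng24}. Given (\ref{eq:panic}), let $a_n\to\infty$ so slowly that $\sqrt n(P_{l,n}-P_{k,n})\ge a_n$ with probability tending to one. Then (c) yields B2. In the same way, (b) and (c) contain \citet[Thm.~3]{Ng24}, which requires increments of larger order than $\sqrt{\log\log n/n}$.

Condition B2 is strictly weaker than (\ref{eq:panic}). For example, let $\T_k=\{\theta\}$ be nested in $l$, let $W\ge\Lip_l^2$, and let a minimiser $\hat\tau$ of $R_{l,n}$ be $\sqrt n$-consistent for $\iota(\theta)$. Then $\Gamma_{k,l,n}\le M_n(\theta,\hat\tau)=O_{\Pr}(\sqrt{a_n}/n)$.
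\end{rem}

\begin{rem}
With (\ref{eq:h}), the complexity $h_l(s)$ is bounded when $s$ is of order one, which is the regime for which PanIC is designed. It increases as the two losses approach each other. At the smallest possible scale, $s=n^{-1/2}$, it equals Schwarz's $(q_l/2)\log n$.
\end{rem}

\subsection{Detection of small gaps}

To measure sensitivity, we let the law $Q_n$ of the observations vary with $n$. Fix $k<l$. For $\tau_n\in\T_l$, put
\[
\Delta_n(\theta)=\E g_{\theta,\tau_n}=r_k(\theta)-r_l(\tau_n),\qquad\sigma_n(\theta)=\|g_{\theta,\tau_n}\|_2,
\]
both computed under $Q_n$. Let
\[
\psi_n(\sigma;a,q)=\sigma\sqrt{\frac{2\{a+q\log^+(1/\sigma)\}}{n}},\qquad\psi_n(0;a,q)=0 .
\]
For some $p\in(2,\infty]$ and $q_k,q_l>0$, we assume:
\begin{description}
\item[C1] A1 holds under every $Q_n$, and $W$ is uniformly integrable under $(Q_n)$. If $p<\infty$, then $|g_{\theta,\tau}|^p\le W$ for all $\theta,\tau$. If $p=\infty$, then $W$ is constant.
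\item[C2] There is a constant $A$ such that $\mathcal{N}_k(u)\le Au^{-q_k}$ for $u\le1$, under every $Q_n$.
\item[C3] The criterion uses $h_l(s)=q_l\log^+(1/s)$, and $a_n\le\log n$ for large $n$.
\end{description}

\begin{thm}\label{thm:power}
Assume C1--C3, and let $b_n\to\infty$ with $b_n\le\log n$. There is a constant $C$ with the following property. If, for all large $n$ and all $\theta\in\T_k$,
\begin{equation}\label{eq:power}
\Delta_n(\theta)\ge(1+\epsilon)\bigl\{\psi_n(\sigma_n(\theta);a_n,q_l)+\psi_n(\sigma_n(\theta);b_n,q_k)\bigr\}+C\left(\frac{\log n}{n}\right)^{1-1/p},
\end{equation}
then $\Pr_{Q_n}(\hat K_n^\Gamma=k)\to0$.
\end{thm}

\begin{rem}
We have $\psi_n(\sigma;\log n,q)=O\{(\sigma+n^{-1/2})\sqrt{\log n/n}\}$, uniformly in $\sigma$. Suppose that the Bernstein condition $\sigma_n(\theta)^2\le B\Delta_n(\theta)^\beta$ holds on $\T_k$, for some $B>0$ and $\beta\in(0,1]$. Then (\ref{eq:power}) holds once the gap $\inf_\theta\Delta_n(\theta)$ exceeds a constant multiple of
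\[
(\log n/n)^{1/(2-\beta)}+(\log n/n)^{1-1/p}.
\]
This is smaller than $n^{-1/2}$ by a power of $n$, and is of order $\log n/n$ when $\beta=1$ and $p=\infty$. The criterion does not use $B$ or $\beta$, and it remains consistent when no Bernstein condition holds.
\end{rem}

In smooth nested problems, the local pairs reduce $\log n$ to $a_n$. Suppose that:
\begin{description}
\item[C4] Hypothesis $k$ is nested in $l$ through an inclusion $\T_k\subset\T_l$, and $\T_l$ contains the balls of some fixed radius about the points of $\T_k$. On these balls, $\ell_l(x;\cdot)$ has a gradient that is bounded in norm by $G(x)$ and is $G(x)$-Lipschitz, where $G^p\le W$ for some finite $p>2$.
\end{description}
Let $I_n(\theta)=\En\{\nabla\ell_l(\cdot;\theta)\nabla\ell_l(\cdot;\theta)^\top\}$. The robust score statistic, on the scale of a log-likelihood ratio, is
\[
\Lambda_n(\theta)=\frac n2\,\nabla R_{l,n}(\theta)^\top I_n(\theta)^{-1}\nabla R_{l,n}(\theta).
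\]

\begin{thm}\label{thm:smooth}
Assume C4 and let $A>0$. There is a non-random $n_0$ such that the following holds for every sample of size $n\ge n_0$ with $\En G^2\le A$. If, for all $\theta\in\T_k$, the eigenvalues of $I_n(\theta)$ are at least $1/A$ and $\Lambda_n(\theta)\ge(1+2\epsilon)^2a_n$, then $\hat K_n^\Gamma\ne k$.
\end{thm}

\subsection{Optimality}

In this subsection, $m=2$ and $\T_1$ is a single point of $\T_2$, so we drop the argument $\theta$. A \emph{selector} is any measurable map $\tilde K_n:\mathbb{X}^n\to\{1,2\}$. Whenever $\Delta_n>0$, the correct answer under $Q_n$ is $2$.

\begin{thm}\label{thm:lower}
For every $q\in\mathbb{N}$, there are a bounded $1$-Lipschitz loss on $\T_2=[0,1]^q$ and a law $Q_0$ with $k^*=1$ such that (a) and (b) hold for every $c\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\tilde K_n$ be consistent under $Q_0$, and prescribe a sequence with $n^{-1/2}\le\sigma_n\to0$. For large $n$, there are $Q_n$ and $\tau_n$ with this value of $\sigma_n$ such that
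\[
\Delta_n=c\,\sigma_n\sqrt{2q\log(1/\sigma_n)/n}\qquad\text{and}\qquad{\Pr}_{Q_n}(\tilde K_n=1)\to1 .
\]
\item[(b)] Let $\tilde K_n$ be strongly consistent under $Q_0$. For large $n$, there are $Q_n$ and $\tau_n$, with $\sigma_n=\sigma>0$ fixed, such that
\[
\Delta_n=c\,\sigma\sqrt{2\log\log n/n}\qquad\text{and}\qquad\limsup_n{\Pr}_{Q_n}(\tilde K_n=1)=1 .
\]
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(c)] Let $2\le p<\infty$ and $0<d_n=o(n^{1/p-1})$. There are a loss on $\T_2=[0,1]$ and a law $Q_0$, with $k^*=1$ and $\E\Lip_2^p<\infty$, that have the following property. Along a subsequence, there are $Q_n\le2Q_0$ and $\tau_n$ with $\Delta_n=\sigma_n=d_n$ such that $\Pr_{Q_n}(\tilde K_n=1)\to1$ for every selector that is consistent under $Q_0$.
\end{enumerate}
\end{thm}

\begin{rem}
Take $a_n=\log\log n$ and $b_n=o(a_n)$. When $\T_k$ is finite, C2 holds for every $q_k>0$. For $\sigma_n=n^{-\gamma}$ with $0<\gamma<1/2$, Theorem~\ref{thm:power} therefore shows that $\hat K_n^\Gamma$ detects the gap in (a) whenever $c>1+\epsilon$. The same is true of the gap in (b). Since $\epsilon$ is arbitrary, $c=1$ is the exact boundary in both cases. Part (c) shows that the exponent $1-1/p$ in (\ref{eq:power}) cannot be increased.

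The proof of (b) concerns only the mean of a random sign $\xi$. It therefore also applies to the smooth loss $(\xi-\tau)^2/2$ with $\T_1=\{0\}$ and $\T_2=[-1,1]$, for which $\Lambda_n(0)/\log\log n\to c^2$ in $Q_n$-probability. So the constant in Theorem~\ref{thm:smooth} is sharp as well, as $\epsilon\to0$.
\end{rem}

\section{Example applications}\label{sec:ex}

\subsection{Finite mixture models}

Let $\ell_k(x;\theta)=-\log\sum_{z=1}^k\pi_z\phi_z(x)$. Here, the $\phi_z$ are univariate normal densities whose means and variances range over a compact rectangle in $\R\times(0,\infty)$. Suppose that $X$ has moments of all orders. Its law need not be a mixture.

Choose $G(x)=C(1+x^2)\ge1$ to bound $|\log\phi_z|$ and the norm of its parameter gradient. Then $|\ell_k|\le G$, and A1 holds with $W=(2G)^p$ for any finite $p\ge2$.

Derivatives with respect to small weights can be very large, so we pass to $y_z=\log(\pi_z/\max_j\pi_j)\in[-\infty,0]$. At least one $y_z$ is zero, and
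\[
\ell_k=\log\sum_ze^{y_z}-\log\sum_ze^{y_z}\phi_z
\]
is Lipschitz in the new parameters, with constant $O(G)$. Replacing every $y_z$ by $y_z\vee(-L)$ changes $\ell_k$ by at most $\min\{2G,ke^{2G-L}\}$. By splitting at $G=L/4$, we see that the $L_2$ norm of this bound decays faster than any power of $L$. Taking $L=u^{-\beta}$ gives $\mathcal{N}_k(u)=O(u^{-(3k-1)-\beta(k-1)})$, for every $\beta>0$. By Remark~\ref{rem:ass}, Theorem~\ref{thm:main} applies with the usual parameter count $q_k=3k-1$.

\subsection{Least absolute deviation and support vector regression}

Let $X=(Y,Z)$, with $\E|Y|<\infty$ and $\E\|Z\|^2<\infty$. Consider the loss $(|y-z^\top\theta|-e)^+$, for fixed $e\ge0$, on compact convex sets $\T_1\subset\dots\subset\T_m$ of dimensions $q_k\ge1$. Then P1, A1 and A2 hold, with (\ref{eq:h}) and $W=(1\vee\operatorname{diam}\T_m)^2\|z\|^2$.

Convexity can take the place of the smoothness in Theorem~\ref{thm:smooth}. Let $\hat\tau$ minimise $R_{l,n}$, and put
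\[
d(\theta)=\|\theta-\hat\tau\|\vee n^{-1/2},\qquad C_n=(1+\epsilon)\{2+(2\En\|Z\|^2+2)^{1/2}\}.
\]
We claim that $\hat K_n^\Gamma\ne k$ whenever
\[
R_{k,n}(\theta)-V_{l,n}\ge C_n\,d(\theta)\sqrt{a_n/n}\quad\text{for all }\theta\in\T_k .
\]
To see this, take $\tau=\theta+(\hat\tau-\theta)/\{d(\theta)\sqrt n\}$. The pair $(\theta,\tau)$ is local, and convexity gives $\En g_{\theta,\tau}\ge C_n\sqrt{a_n}/n$. Since $|g_{\theta,\tau}|\le\|z\|/\sqrt n$, we also have $M_n(\theta,\tau)\le(C_n-1)\sqrt{a_n}/n$. The claim follows from (\ref{eq:id}).

In particular, if $R_{k,n}(\theta)-V_{l,n}\ge\kappa\|\theta-\hat\tau\|^2$ on $\T_k$, for a constant $\kappa>0$, then an empirical gap of a large enough multiple of $a_n/n$ is detected. Consistency does not depend on this curvature, or on uniqueness of the minimisers.

\subsection{Linear classification}

Let $X=(Y,Z)$, where $Y\in\{0,1\}$ and $Z$ has a bounded density on a bounded subset of $\R^m$. Hypothesis $k$ uses the zero--one loss of the classifiers $\one\{\theta^\top(1,z_1,\dots,z_k)\ge0\}$, with $\theta$ on the unit sphere of $\R^{k+1}$. The loss is discontinuous, so P1 fails. However, all perturbations of $\theta$ of size at most $u^2$ leave the prediction unchanged outside one set of probability $O(u^2)$. Hence $\mathcal{N}_k(u)=O(u^{-2k})$, and Theorem~\ref{thm:main} applies with $W=1$ and $q_k=2k$. Here, $\En g_{\theta,\tau}^2$ is the fraction of the sample on which the two classifiers disagree.

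\section{Discussion}\label{sec:disc}

The $n^{-1/2}$ scale of PanIC is what a deterministic penalty must pay for the possibility that two different models tie. A penalty that measures how different the models are can keep the generality of PanIC and still reach the BIC and Hannan--Quinn scales in favourable problems.

Some questions remain. Our lower bounds are worst-case statements, and they match the entropy term of (\ref{eq:power}) exactly when the smaller hypothesis is finite. For a general $\T_k$, the two constants differ by the factor $1+\sqrt{q_k/q_l}$. The tail term is matched only up to a power of $\log n$. We have also assumed IID data and finitely many hypotheses, so we do not cover the dependent setting of \citet{WNGN24} or the continuum of \citet{ZN24}.

Finally, $\Gamma_{k,l,n}$ is the value of a max--min problem and may be costly to compute. Any vanishing upper bound on it also gives a consistent criterion. For instance, one may fix $\tau$ at an empirical risk minimiser and bound $T$ by (\ref{eq:T}). We have not studied finite-sample performance.

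\section*{Appendix}

\subsection*{Technical definitions and results}

We use the following facts. Let $\mathcal{D}$ be a separable class of functions $d$ with values in $[0,c]$ and $\|d\|_2<\sigma$. Define $D$ from its bracketing numbers as in (\ref{eq:D}), and let $Z_n=\sup_{d\in\mathcal{D}}|\sum_{i\le n}\{d(X_i)-\E d\}|$. Then, for a universal constant $C_0$ and all $H,y>0$,
\begin{gather}
\E Z_N\le C_0\bigl\{\sigma\sqrt{ND(\sigma)}+cD(\sigma)\bigr\},\label{eq:F1}\\
\Pr\Bigl(Z_N>\E Z_N+\sqrt{2H(N\sigma^2+2c\,\E Z_N)}+cH/3\Bigr)\le e^{-H},\label{eq:F2}\\
\Pr\Bigl(\max_{n\le N}Z_n>y+2\E Z_N\Bigr)\le2\Pr(Z_N>y).\label{eq:F3}
\end{gather}
Here, (\ref{eq:F1}) is \citet[Lem.~3.4.2]{VW96}, and (\ref{eq:F2}) is the inequality of \citet{Bou02}. The bound (\ref{eq:F3}) is Ottaviani's inequality \citep[Prop.~A.1.1]{VW96}, combined with Markov's inequality and the monotonicity of $\E Z_n$.

We also use the inequality of \citet{BE65}: $\E|\sum_jY_j|^r\le2\sum_j\E|Y_j|^r$, for independent centred $Y_j$ and $1\le r\le2$.

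The next lemma is a truncated form of the self-normalised exponential bound of \citet{FGL15}.

\begin{lem}\label{lem:one}
Let $f$ be integrable, $b\ge0$ and $v,H>0$. With probability at least $1-e^{-H}$, every $n$ with $\sum_{i\le n}f(X_i)^2\le v$ satisfies
\[
\sum_{i\le n}\{f(X_i)-\E f\}\le\sqrt{2vH}+bH+n\E(f^--b)^+ .
\]
\end{lem}

\begin{proof}
Put $\tilde f=f\vee(-b)$ and $\lambda=\{b+\sqrt{v/(2H)}\}^{-1}$, so that $\lambda b<1$. Differentiation shows that $\log(1+y)\ge y-y^2/\{2(1-\lambda b)\}$ for $y\ge-\lambda b$. Since $1+\lambda\E\tilde f\le\exp(\lambda\E\tilde f)$, the process
\[
\exp\left[\lambda\sum_{i\le n}\{\tilde f(X_i)-\E\tilde f\}-\frac{\lambda^2}{2(1-\lambda b)}\sum_{i\le n}\tilde f(X_i)^2\right]
\]
is a non-negative supermartingale started at one. It stays below $e^H$ with probability at least $1-e^{-H}$. On that event, because $\tilde f^2\le f^2$, each $n$ in the statement satisfies
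\[
\sum_{i\le n}\{\tilde f(X_i)-\E\tilde f\}\le\frac H\lambda+\frac{\lambda v}{2(1-\lambda b)}=\sqrt{2vH}+bH .
\]
Finally, $f\le\tilde f$ and $\E\tilde f=\E f+\E(f^--b)^+$.
\end{proof}

The main step is to make this bound uniform while losing only a factor $1+O(\eta)$ in each term. As in \citet{Oss87}, we separate the points at which a bracket is wide. Self-normalisation controls their contribution to the sample, and $T$ controls their contribution to the mean.

\begin{lem}\label{lem:key}
Let $\eta\in(0,1)$ and $\delta=\eta^2\exp(-1/\eta^2)$. Let $\mathcal{G}$ be a separable class whose members satisfy $g^2\le W$, and define $D$ from its bracketing numbers as in (\ref{eq:D}). Suppose that $N\in\mathbb{N}$ and $s,H>0$ satisfy
\[
H\ge D(\delta s)\qquad\text{and}\qquad\E(W-N/H)^+\le\eta .
\]
Then, with probability at least $1-5\exp\{D(\delta s)-H\}$, all $n\le N$ and $g\in\mathcal{G}$ with $\sum_{i\le n}g(X_i)^2\le Ns^2$ satisfy
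\[
\sum_{i\le n}\{g(X_i)-\E g\}\le(1+C_1\eta)\bigl\{s\sqrt{2NH}+N\,T(g;N/H)\bigr\},
\]
where $C_1$ is a universal constant.
\end{lem}

\begin{proof}
Write $t=N/H$, $T(g)=T(g;t)$, $U=s\sqrt{NH}$ and $c=\eta U/H$. Write $S_n(f)=\sum_{i\le n}\{f(X_i)-\E f\}$. At most $\exp D(\delta s)$ brackets of size $\delta s$ cover $\mathcal{G}$. So it suffices to treat the members $\mathcal{G}_0\ne\emptyset$ of one bracket $[f_1,f_2]$, with exceptional probability $5e^{-H}$.

Let $w=f_2-f_1$ and $A=\{w\le c\}$. By Markov's inequality,
\begin{equation}\label{eq:wide}
\Pr(X\notin A)\le\frac{\delta^2s^2}{c^2}=\frac{\delta^2H}{\eta^2N}.
\end{equation}
Choose a non-random $g_0\in\mathcal{G}_0$ with $T(g_0)\le\inf_{g\in\mathcal{G}_0}T(g)+\eta U/N$. We consider four events.

(i) \emph{At most $\eta^2H$ of $X_1,\dots,X_N$ lie outside $A$.} By (\ref{eq:wide}) and the binomial Chernoff bound, this fails with probability at most $(e\delta^2/\eta^4)^{\eta^2H}\le e^{-H}$.

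(ii) \emph{We have $\sum_{i\le N}(w^2\one_A)(X_i)\le3c^2H=3\eta^2Ns^2$.} After division by $c^2$, the summands lie in $[0,1]$ and their means sum to at most $H$. The failure probability is therefore at most $\exp\{(e-1)H-3H\}\le e^{-H}$.

(iii) \emph{For a universal $C_2$, we have $|S_n((g-g_0)\one_A)|\le C_2\eta U$ for all $n\le N$ and $g\in\mathcal{G}_0$.} Consider
\[
\mathcal{D}=\bigl\{[\{(g\vee f_1)\wedge f_2\}-f_1]\one_A:g\in\mathcal{G}\bigr\}.
\]
This class is separable, takes values in $[0,c]$, and has norms below $\sigma=\eta s$. It is the image of $\mathcal{G}$ under a pointwise monotone contraction, so its bracketing numbers are at most those of $\mathcal{G}$. Now $D(\sigma)\le H$ and $\sigma\sqrt{NH}=cH=\eta U$. Hence (\ref{eq:F1}) gives $\E Z_N\le2C_0\eta U$. By (\ref{eq:F2}) and (\ref{eq:F3}), $\max_{n\le N}Z_n\le C_2\eta U/2$, except with probability $2e^{-H}$. Each $(g-g_0)\one_A$ with $g\in\mathcal{G}_0$ is a difference of two members of $\mathcal{D}$.

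(iv) \emph{The conclusion of Lemma~\ref{lem:one} holds for $f=g_0\one_A$, $b=tT(g_0)$ and $v=(1+2\eta)^2Ns^2$.} This fails with probability at most $e^{-H}$.

Suppose that all four events occur. Let $n\le N$ and $g\in\mathcal{G}_0$ satisfy $\sum_{i\le n}g(X_i)^2\le Ns^2$, and decompose
\[
S_n(g)=\sum_{i\le n}(g\one_{A^c})(X_i)+n\E(-g\one_{A^c})+S_n((g-g_0)\one_A)+S_n(g_0\one_A).
\]
By (i) and the Cauchy--Schwarz inequality, the first term is at most $\eta U$. Since $g^-\le T(g)(t\vee W)$, the bound (\ref{eq:wide}) shows that the second is at most
\[
NT(g)\{t\Pr(X\notin A)+\E(W-t)^+\}\le2\eta NT(g).
\]
By (iii), the third is at most $C_2\eta U$.

For the fourth term, (ii) and the triangle inequality give $\sum_{i\le n}(g_0^2\one_A)(X_i)\le v$. Also, $(g_0^--b)^+\le T(g_0)(W-t)^+$ and $bH=NT(g_0)$. So (iv) yields
\[
S_n(g_0\one_A)\le(1+2\eta)\sqrt2\,U+(1+\eta)NT(g_0)\le(1+2\eta)\sqrt2\,U+(1+\eta)\{NT(g)+\eta U\}.
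\]
Adding the four bounds proves the lemma.
\end{proof}

Our lower bounds use a standard averaging argument; see \citet{DS01} for the Gaussian version.

\begin{lem}\label{lem:avg}
Let $L_j=\prod_{i=1}^{n_j}(1+\mu_j\xi_{j,i})$ for $j\in[\nu]$, where the $\xi_{j,i}$ are independent symmetric signs, and $n_j$ and $\mu_j\in[0,1]$ may depend on $\nu$. Suppose that, as $\nu\to\infty$, $\max_j\mu_j\to0$ and $\max_jn_j\mu_j^2/2\le\{c^2+o(1)\}\log\nu$, where $0<c<1$. Then $\E|\nu^{-1}\sum_jL_j-1|\to0$.
\end{lem}

\begin{proof}
Choose $\beta\in(0,1)$ with $(1+\beta)c^2<1$. A Taylor expansion gives, uniformly in $j$,
\[
\E L_j^{1+\beta}\le\exp[\{\beta(1+\beta)+o(1)\}n_j\mu_j^2/2]\le\nu^{\beta(1+\beta)c^2+o(1)} .
\]
By the von Bahr--Esseen inequality,
\[
\E\Bigl|\nu^{-1}\sum_jL_j-1\Bigr|^{1+\beta}\le2\nu^{-\beta}\bigl(1+\max_j\E L_j^{1+\beta}\bigr)\to0 .\qedhere
\]
\end{proof}

\subsection*{Proofs}

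\subsubsection*{Proof of Lemma~\ref{lem:unif}}

Write $h=h_l$ and $D=D_l$. Choose $\eta\in(0,1)$ so that
\[
(1+C_1\eta)(1+\eta)^2(1+3\eta)\le1+\epsilon,
\]
and take $\delta$ from Lemma~\ref{lem:key}. By A2 and the monotonicity of $D$, there is a constant $C_\eta$ such that
\begin{equation}\label{eq:Dh}
D(\delta s)\le(1+\eta)h(s)+C_\eta\quad\text{for all }s>0 .
\end{equation}
Let $\bar s=(\E W+2)^{1/2}$, and let $u_i=\bar s(1+\eta)^{-i}$ for $i\ge0$.

\emph{One block of sample sizes.} Let $N\to\infty$ and $a\to\infty$, with $a=o(N)$. For every $i$ with $u_i\ge N^{-1/2}$, apply Lemma~\ref{lem:key} to $\{g_\tau:\tau\in\T_l\}$, with $s=u_i$ and $H=H_i=(1+3\eta)\{a+h(u_i)\}$. Its hypotheses eventually hold for all such $i$. Indeed, (\ref{eq:Dh}) gives
\[
H_i-D(\delta u_i)\ge(1+2\eta)a+2\eta h(u_i)
\]
once $\eta a\ge C_\eta$, and $\max_iH_i=o(N)$ because $h(N^{-1/2})=o(N)$. Since $h(u_i)/\log i\to\infty$, the series $\sum_i\exp\{-2\eta h(u_i)\}$ converges. The union of the exceptional events thus has probability $O(e^{-(1+2\eta)a})$.

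Outside this union, consider any $n$ with
\begin{equation}\label{eq:block}
N/(1+\eta)\le n\le N,\qquad a\le a_n\le\sqrt2\,a,\qquad\En W\le\E W+1 .
\end{equation}
Let $g=g_\tau$. Then $s_n(g)\le\bar s$. As $h$ is constant on $[1,\infty)$, the infimum in (\ref{eq:Psi}) may be restricted to $s\in[s_n(g),\bar s]$. Given such an $s$, put $H=a_n+h(s)$ and choose $i$ with $s\le u_i<(1+\eta)s$. Then
\[
u_i\ge N^{-1/2},\qquad n\En g^2\le Nu_i^2,\qquad H_i\le(1+3\eta)H .
\]
The function $T(g;\cdot)$ is non-increasing, and $T(g;t/\kappa)\le\kappa T(g;t)$ for $\kappa\ge1$. Hence
\begin{align*}
\En g-\E g&\le(1+C_1\eta)\frac Nn\left\{u_i\sqrt{2H_i/N}+T(g;N/H_i)\right\}\\
&\le(1+\epsilon)\left\{s\sqrt{2H/n}+T(g;n/H)\right\}.
\end{align*}
Taking the infimum over $s$ gives (\ref{eq:unif}).

\emph{The local assertion.} Under (\ref{eq:block}), $a_n/\sqrt n\le2a/\sqrt N$. We therefore use the class $\{g_\tau:\|\tau-\tau_0\|\le2a/\sqrt N\}$. By P1, it is separable and its bracketing numbers are at most $\{1+Ca/(u\sqrt N)\}^{q_l}$. By Jensen's inequality, its function $D$ satisfies $D(\delta s)=O(\log a)$, uniformly in $s\ge N^{-1/2}$.

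If $\En\Lip_l^2\le\E\Lip_l^2+1$, then $N^{-1/2}\le s_n(g)\le Ca/\sqrt N$ throughout this class. So only a non-random set of $O(\log a)$ grid points $u_i$ is needed. Apply Lemma~\ref{lem:key} at these points, with $H_i=(1+3\eta)a$. The exceptional probability is again $O(e^{-(1+2\eta)a})$. The preceding calculation now applies with $h=0$ and $s=s_n(g)$, which attains the infimum defining $\Psi_n(g;0)$.

\emph{Conclusion.} By the strong law, the conditions on $\En W$ and $\En\Lip_l^2$ hold almost surely for all large $n$. Taking $N=n$ and $a=a_n$ proves the assertions in probability.

For the almost sure assertions, take $N=\lfloor(1+\eta)^j\rfloor$ and $a=\log\log\{(1+\eta)^{j-1}\}$. For large $j$, the first two conditions of (\ref{eq:block}) hold whenever $(1+\eta)^{j-1}<n\le(1+\eta)^j$. The exceptional probabilities are $O(j^{-1-2\eta})$, so the Borel--Cantelli lemma applies. \qed

\begin{rem}\label{rem:array}
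The proof of (\ref{eq:unif}) in probability also covers laws $Q_n$ and functions $f$ that vary with $n$. It suffices that $W$ be uniformly integrable and that (\ref{eq:Dh}) hold with $C_\eta$ independent of $n$. One replaces $\E W$ by its supremum over the $Q_n$ and uses the weak law for uniformly integrable arrays.
\end{rem}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

Let $\theta^*$ minimise $r_{k^*}$, and let $l>k^*$. Then $\E g_{\theta^*,\tau}\le0$ for every $\tau\in\T_l$. Apply Lemma~\ref{lem:unif} with $f=\ell_{k^*}(\cdot;\theta^*)$, and with $\tau_0=\iota(\theta^*)$ in the nested case. With probability tending to one, $\En g_{\theta^*,\tau}\le M_n(\theta^*,\tau)$ for all $\tau$. By (\ref{eq:id}) and B2,
\[
V_{k^*,n}-V_{l,n}\le\Gamma_{k^*,l,n}\le P_{k^*,l,n}
\]
for all $l>k^*$, with probability tending to one. On this event, $\hat K_n\le k^*$.

The bracketing numbers are finite, so $\sup_{\T_k}|R_{k,n}-r_k|\to0$ almost surely, for every $k$ \citep[Thm.~2.4.1]{VW96}. For $k<k^*$, the difference $V_{k,n}-V_{k^*,n}$ therefore has a positive limit. By B1, it exceeds $P_{k,k^*,n}$ with probability tending to one, which excludes $k$. This proves (a). Under the hypotheses of (b), the same events occur almost surely for all large $n$.

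For (c), choosing a near minimiser $\theta$ of $R_{k,n}$ shows that $\Gamma_{k,l,n}\ge0$. Choosing a near minimiser $\tau$ of $R_{l,n}$ shows that $\Gamma_{k,l,n}\le\sup_{\theta,\tau}M_n(\theta,\tau)$. Almost surely, for large $n$, the value $s=\bar s=(\E W+2)^{1/2}$ is allowed in (\ref{eq:Psi}) for all pairs. By (\ref{eq:T}) with $p=2$,
\[
\sup_{\theta,\tau}M_n(\theta,\tau)\le(1+\epsilon)(\sqrt2\,\bar s+1)\sqrt{\{a_n+h_l(1)\}/n},
\]
as required. \qed

\subsubsection*{Proof of Theorem~\ref{thm:power}}

Write $g_\theta=g_{\theta,\tau_n}$, $\rho_n=(\log n/n)^{1/2-1/p}$ and $e_n=(\log n/n)^{1-1/p}$. We first show that, with probability tending to one,
\begin{equation}\label{eq:var}
s_n(g_\theta)\le\sigma_n(\theta)+C'\rho_n\quad\text{for all }\theta\in\T_k .
\end{equation}
Let $B=(n/\log n)^{1/p}$ if $p<\infty$, and $B=\sqrt W$ otherwise. Cover $\{g_\theta\}$ by at most $An^{q_k/2}$ brackets of size $n^{-1/2}$. To a bracket $[f_1,f_2]$, attach $f=(|f_1|\vee|f_2|)\wedge B$. Each $g_\theta$ in the bracket satisfies $|g_\theta|\wedge B\le f$ and $\|f\|_2\le\sigma_n(\theta)+n^{-1/2}$.

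Put $y=(1+q_k/2)\log n$. By Bernstein's inequality, with probability at least $1-A/n$, all of these $f$ satisfy
\[
\En f^2\le\|f\|_2^2+B\|f\|_2\sqrt{2y/n}+\frac{B^2y}{3n}\le\Bigl(\|f\|_2+B\sqrt{y/(2n)}\Bigr)^2 .
\]
Here, $B\sqrt{y/n}=O(\rho_n)$. If $p=\infty$, the truncation at $B$ has no effect. Otherwise, $g_\theta^2\one\{|g_\theta|>B\}\le B^{2-p}W=\rho_n^2W$, and $\En W$ lies below a fixed constant with probability tending to one. This proves (\ref{eq:var}).

Take $s=\sigma_n(\theta)+C'\rho_n$ in (\ref{eq:Psi}). Then $\log^+(1/s)$ is at most both $\log^+\{1/\sigma_n(\theta)\}$ and $(\log n)/2$. The term $T$ is $O(e_n)$, by (\ref{eq:T}) if $p<\infty$, and by $T(g;t)\le\sqrt W/t$ otherwise. Since $\Psi_n(g;0)\le\Psi_n(g;h_l)$, we obtain
\[
M_n(\theta,\tau_n)\le(1+\epsilon)\psi_n(\sigma_n(\theta);a_n,q_l)+C''e_n .
\]

Next, apply Lemma~\ref{lem:unif} and Remark~\ref{rem:array} to hypothesis $k$, with $f=\ell_l(\cdot;\tau_n)$, $h_k(s)=q_k\log^+(1/s)$, and $b_n$ in place of $a_n$. Assumption C2 and Jensen's inequality give (\ref{eq:Dh}) uniformly in $n$. The same choice of $s$ yields, with probability tending to one,
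\[
\Delta_n(\theta)-\En g_\theta\le(1+\epsilon)\psi_n(\sigma_n(\theta);b_n,q_k)+C''e_n\quad\text{for all }\theta\in\T_k,
\]
after enlarging $C''$ if necessary. If (\ref{eq:power}) holds with $C=2C''+1$, then $\En g_\theta-M_n(\theta,\tau_n)\ge e_n$ for every $\theta$. By (\ref{eq:id}), $\hat K_n^\Gamma\ne k$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:smooth}}

Fix $\theta\in\T_k$. Write $I=I_n(\theta)$, $v=\nabla R_{l,n}(\theta)$ and $\kappa=a_n^{1/4}/\sqrt n$, and put
\[
u=-\kappa\,I^{-1}v\big/\sqrt{v^\top I^{-1}v}.
\]
Then $u^\top Iu=\kappa^2$ and $\|u\|\le\sqrt A\,\kappa$. For large $n$, the point $\theta+u$ lies in $\T_l$ and $(\theta,\theta+u)$ is local. The function $g=g_{\theta,\theta+u}$ satisfies
\[
|g|\le G\|u\|\qquad\text{and}\qquad|g+u^\top\nabla\ell_l(\cdot;\theta)|\le G\|u\|^2/2 .
\]
Since $n^{-1/2}=o(\kappa)$ and $\kappa=o(\sqrt{a_n/n})$, it follows that
\begin{gather*}
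\En g\ge\kappa\sqrt{2\Lambda_n(\theta)/n}-O(\kappa^2)\ge\{1+2\epsilon-o(1)\}\kappa\sqrt{2a_n/n},\\
s_n(g)=\{1+o(1)\}\kappa,\qquad T(g;n/a_n)\le\|u\|(a_n/n)^{1-1/p}=o\bigl(\kappa\sqrt{a_n/n}\bigr).
\end{gather*}
The error terms are uniform over $\theta$ and over the samples in the statement. Thus
\[
\En g-M_n(\theta,\theta+u)\ge\{\epsilon-o(1)\}\kappa\sqrt{2a_n/n},
\]
and (\ref{eq:id}) completes the proof. \qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

\emph{Construction for (a) and (b).} Cut disjoint slabs of widths $1/(2j^2)$, $j\ge1$, from $[0,1]^q$. For large $j$, slab $j$ contains $\nu_j$ disjoint open balls of radius $2^{-j}$, where $\log\nu_j\sim qj\log2$. Let $Q_0$ be uniform on $[0,1]$. Using binary digits, assign a symmetric sign $\xi_b(X)$ to each ball $b$, so that these signs are independent under $Q_0$. Put $\T_1=\{0\}$ and $\T_2=[0,1]^q$, with the common loss
\[
\ell(x;\tau)=-\sum_b\operatorname{dist}(\tau,\R^q\setminus b)\,\xi_b(x).
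\]
The balls are disjoint, so this loss is bounded and $1$-Lipschitz. It vanishes at $\tau=0$. Under $Q_0$, all risks are zero and $k^*=1$.

Let $Q_{b,\mu}$ have density $1+\mu\xi_b$ with respect to $Q_0$. If $\tau\in b$ is at distance $\sigma$ from the complement of $b$, then $g_{0,\tau}=\sigma\xi_b$. Under $Q_{b,\mu}$, this function has norm $\sigma$ and mean $\sigma\mu$.

\emph{(a)} Let $j$ be the largest integer with $2^{-j}\ge\sigma_n$, and let $\mu=c\sqrt{2q\log(1/\sigma_n)/n}$. Then $\mu\to0$ and $n\mu^2/2\sim c^2\log\nu_j$. Each ball $b$ of slab $j$ contains a point with the required values of $\sigma_n$ and $\Delta_n$ under $Q_{b,\mu}$. The likelihood ratios $L_b=\prod_{i\le n}\{1+\mu\xi_b(X_i)\}$ of these balls satisfy the hypotheses of Lemma~\ref{lem:avg}. Hence
\[
\frac1{\nu_j}\sum_b{\Pr}_{Q_{b,\mu}}(\tilde K_n=2)\le{\Pr}_{Q_0}(\tilde K_n=2)+\E_{Q_0}\Bigl|\frac1{\nu_j}\sum_bL_b-1\Bigr|\to0 .
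\]
Take $Q_n=Q_{b,\mu}$ for a ball that minimises the summand on the left.

\emph{(b)} Bounds of this kind originate with \citet{Far64}; we give a direct proof. Fix a ball $b$, of radius $\sigma$, and let $\tau_n$ be its centre. Put $\mu_n=c\sqrt{2\log\log n/n}$, $Q_n=Q_{b,\mu_n}$ and $n_j=j!$.

For $\nu<j\le2\nu$, let $\Pi_j$ be the product law under which $X_i\sim Q_{n_j}$ for $n_{j-1}<i\le n_j$, and $X_i\sim Q_0$ for all other $i$. The densities of the $\Pi_j$ with respect to $Q_0^{\mathbb{N}}$ involve disjoint observations. Since $\log\log n_j\sim\log\nu$, uniformly in $j$, they satisfy the hypotheses of Lemma~\ref{lem:avg}.

Let $E_\nu$ be the event that $\tilde K_n=2$ for some $n>n_\nu$. Strong consistency gives $\Pr_{Q_0}(E_\nu)\to0$, and so $\nu^{-1}\sum_j\Pi_j(E_\nu)\to0$. Thus $\Pi_j(\tilde K_{n_j}=2)\to0$ for a suitable $j=j(\nu)$. On the first $n_j$ coordinates, the chi-squared divergence of $Q_{n_j}^{\otimes n_j}$ from $\Pi_j$ is $(1+\mu_{n_j}^2)^{n_{j-1}}-1$. This tends to zero, because $n_{j-1}\mu_{n_j}^2=O(\log j/j)$. Hence $\Pr_{Q_{n_j}}(\tilde K_{n_j}=2)\to0$ along $j(\nu)$.

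\emph{(c)} We use the rare-event idea of \citet{BS56}. Since $d_n^pn^{p-1}\to0$, we may choose increasing integers $n_j\ge2^{j+1}$ with
\begin{equation}\label{eq:sum}
\sum_{j\ge1}2^{jp}d_{n_j}^p(jn_j)^{p-1}<\infty .
\end{equation}
Let $Q_0$ put mass $\pi_j=1/(jn_j)$ on each integer $j\ge1$, and the remaining mass on $0$. Let $\varphi_j$ be the symmetric tent function of height one on $[2^{-j},2^{1-j}]$. Put $\T_1=\{0\}$ and
\[
\ell(x;\tau)=\sum_{j\ge1}\varphi_j(\tau)\,d_{n_j}\left(\frac{\one\{x=j\}}{\pi_j}-1\right),\qquad\tau\in[0,1].
\]
Under $Q_0$, all risks vanish and $k^*=1$. By (\ref{eq:sum}), $C=\sup_j2^{j+1}d_{n_j}$ is finite. We may take $\Lip_2(0)=C$ and $\Lip_2(j)=C+2^{j+1}d_{n_j}/\pi_j$, and (\ref{eq:sum}) then gives $\E\Lip_2^p<\infty$.

Let $Q_{n_j}=Q_0(\cdot\mid X\ne j)\le2Q_0$, and let $\tau_{n_j}$ be the peak of $\varphi_j$. Under $Q_{n_j}$, we have $g_{0,\tau_{n_j}}=d_{n_j}$ almost surely. The total variation distance between samples of size $n_j$ from $Q_{n_j}$ and from $Q_0$ is at most $n_j\pi_j=1/j$. Consistency under $Q_0$ therefore forces $\Pr_{Q_{n_j}}(\tilde K_{n_j}=1)\to1$. \qed

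\end{document}
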